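\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\IE}{\mathbb E}
\newcommand{\IP}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{asmp}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{When to stop streaming PCA:\\ spectrum-optimal anytime-valid envelopes without an eigengap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing anytime-valid envelopes for Oja's algorithm require a lower bound on the eigengap and a warm start. We remove both requirements and determine, up to logarithmic factors, how many observations it takes to certify a leading principal component. If the covariance has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and is not nearly of rank one, then finding a direction and certifying that it explains variance at least $\lambda_1-\eps$ takes about
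\[
\frac1\eps\sum_{j\ge2}\frac{\lambda_1\lambda_j}{\lambda_1-\lambda_j+\eps}
\]
observations. The upper bound is attained in one pass and nearly linear memory, for all $\eps$ simultaneously. The procedure knows only a bound on the kurtosis, and the observations may be dependent. The lower bound holds separately at each spectrum, for Gaussian data and unlimited memory. For spectra that are not flat, the rate can be polynomially better than the matrix Bernstein rate, the usual benchmark for streaming PCA without any certificate. When an eigengap exists, the procedure detects it and then certifies the sine-squared error at its optimal spectrum-dependent rate. This yields two-sided envelopes for Oja's algorithm from any start and with any step sizes.
\end{abstract}

\section{Introduction}
We study when a streaming estimate of a principal component may be declared accurate. Vectors $X_1,X_2,\ldots\in\R^d$, $d\ge2$, arrive one at a time and satisfy $\IE_{t-1}[X_tX_t^\top]=\Sigma\ne0$. The unknown matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and a leading unit eigenvector $u^\star$. Write
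\[
\Delta_j:=\lambda_1-\lambda_j,\qquad \delta:=\Delta_2,\qquad r:=\Tr\Sigma/\lambda_1 .
\]
The eigengap $\delta$ may be zero. A unit vector $u$ is judged by its missed variance and by its sine-squared error,
\[
Z(u):=\lambda_1-u^\top\Sigma u,\qquad Z^\circ(u):=1-\ip{u}{u^\star}^2 .
\]
Given $\alpha\in(0,1)$, we want estimates $\wh u_t$ and observable envelopes $R_t,R_t^\circ$ such that
\begin{equation}\label{eq:valid}
\IP\big(Z(\wh u_t)\le R_t\text{ and }Z^\circ(\wh u_t)\le R_t^\circ\text{ for all }t\ge1\big)\ge1-\alpha .
\end{equation}
The user can then stop as soon as an envelope falls below a tolerance. As usual in streaming PCA, no $d\times d$ matrix may be stored.

\citet{BR} recently gave a general recipe for data-adaptive envelopes and applied it to the algorithm of \citet{Oja}. Their recursion contracts by the factor $1-2\underline\delta\eta_t(1-R^\circ_{t-1})$, where $\eta_t$ is the step size and $\underline\delta>0$ is a known lower bound on $\delta$. Their work raises two questions.
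\begin{itemize}
\item[(i)] Observability: \emph{can the data alone supply the certificate?} The gap is a property of the matrix being estimated, and overstating it voids the guarantee. Moreover, the recursion does not contract from the trivial initial bound $R_0^\circ=1$. A small residual is no substitute, since it does not exclude a larger eigenvalue in a direction that the algorithm has not found.
\item[(ii)] Optimality: \emph{how small can a valid envelope be?} Worst-case rates cannot answer this, because the purpose of a data-adaptive envelope is to stop early on easy problems. One needs a benchmark for each $\Sigma$.
\end{itemize}
We answer both. The benchmarks are
\begin{equation}\label{eq:NV}
\Ncal(\eps):=\frac{1}{\eps}\sum_{j=1}^d\frac{\lambda_1\lambda_j}{\Delta_j+\delta+\eps},
\qquad
\Vcal:=\sum_{j=1}^d\frac{\lambda_1\lambda_j}{(\Delta_j+\delta)^2}.
\end{equation}
Theorem~\ref{thm:upper} gives one procedure that satisfies \eqref{eq:valid} for every $\Sigma$. Up to logarithmic factors, it certifies $Z\le\eps$ after $\Ncal(\eps)$ observations, and $Z^\circ\le\omega$ after $\Vcal/\omega+\Ncal(\delta)$ observations. Theorem~\ref{thm:lower} shows that $\Ncal(\eps)$ and $\Vcal/\omega$ are necessary at every positive spectrum with $r$ bounded away from one. The construction has two steps.
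\begin{itemize}
\item First, we average unnormalized Oja iterates over a block. On average, this applies a filter that keeps the eigenvalues within a chosen resolution $g$ of $\lambda_1$. The noise of the block is damped by the same filter, at both its input and its output (Lemma~\ref{lem:block}). Consequently, for $g\ge\delta$, a block needs about $\Ncal(g)$ observations. The usual second-moment analysis asks for $\lambda_1\Tr\Sigma/g^2$.
\item Second, we resolve a circularity: tuning a block requires the spectral information that the blocks are meant to find. Halving $g$ multiplies the required block length by at most four. Hence blocks that are certified at resolution $g$ can certify the tuning at resolution $g/2$. We continue until the data reveal a gap, if they ever do.
\end{itemize}

For example, take Gaussian data with spectrum $(2,2-\delta,1,\dots,1)$ and $\delta\le1/2$. For $\delta\le\eps\le1$ we have $\Ncal(\eps)\asymp\eps^{-2}+d/\eps$, whereas the matrix Bernstein rate is $d/\eps^2$. At $\eps=1/d$ this is $d^2$ against $d^3$. Likewise $\Vcal\asymp\delta^{-2}+d$, against $d/\delta^2$. At the other extreme, every direction is optimal when $\Sigma=I$, and yet a certificate costs $d/\eps^2$ observations. Table~\ref{tab:comp} gives a summary.

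\begin{table}[t]
\centering\small
\begin{tabular}{@{}lcccl@{}}
\toprule
Result & $Z\le\eps$ & $Z^\circ\le\omega$ & Uses $\delta$ & Envelope\\
\midrule
\citet{AL} & $\gtrsim\lambda_1\Tr\Sigma/\eps^2$ & & no & \\
\citet{Garber} & $\lambda_1\Tr\Sigma/(\delta\eps)$ & & yes & \\
\citet{Jain} & & $\lambda_1\Tr\Sigma/(\delta^2\omega)$ & yes & \\
\citet{Li} & & $\Ncal(\delta)/\omega$ & yes & \\
\citet{Pham25} & & & yes & deterministic, warm start\\
\citet{BR} & & & yes & adaptive, warm start\\
\midrule
Theorems~\ref{thm:upper} and \ref{thm:lower} & $\Ncal(\eps)$ & $\Vcal/\omega$ & no & adaptive, no warm start\\
\bottomrule
\end{tabular}
\caption{Leading terms of selected sample sizes, evaluated for Gaussian data. Logarithms and burn-in terms are omitted.}
\label{tab:comp}
\end{table}

\subsection{Prior work}
\paragraph{Anytime-valid inference for iterative algorithms.}
Building on confidence sequences \citep{Howard}, \citet{AJ} and \citet{ALBJ} derived observable stopping rules for stochastic gradient descent. \citet{Pham25} proved a deterministic time-uniform bound for Oja's algorithm, and \citet{BR} made such bounds data-adaptive. Both use a known gap. Bootstrap and distributional approximations for Oja's algorithm appear in \citet{Lunde,Kumar,XuLi}. Their aim is approximate inference at a fixed time, whereas \eqref{eq:valid} must hold in finite samples for every $\Sigma$.

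\paragraph{Streaming PCA.}
\citet{Jain} showed that Oja's algorithm matches the matrix Bernstein rate. \citet{AL} gave gap-free guarantees, and \citet{Gu} recently obtained gap-free rates with nearly matching worst-case lower bounds. \citet{Li} obtained the spectrum-dependent rate $\Ncal(\delta)/t$ for $Z^\circ$, up to a logarithm, using the gap. Averaging removes the gap from the choice of step size \citep{Trip,Pham26}. To our knowledge, no earlier streaming method attains $\Ncal(\eps)$ across spectra, even without a certificate.

The closest precedent for our search is the shift-and-invert method of \citet{Garber}, from which we take the idea of moving a shift geometrically towards $\lambda_1$. Our variance calculation is in the style of analyses of averaged least squares \citep{JKKNS}. We also use the randomly started power method \citep{KW}, randomized trace estimation \citep{Hutch}, and medians with estimated distances \citep{HS}.

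\paragraph{Spectrum-dependent bounds for offline PCA.}
Sums such as \eqref{eq:NV} govern the error of the sample eigenvector \citep{RW,JW}. \citet{Wahl} used orthogonal invariance to prove spectrum-dependent lower bounds for estimation. We use the same invariance for the eigenvalues far from $\lambda_1$. For those near $\lambda_1$, we use the difficulty of detecting a spike \citep{OMH}.

\subsection{Organization of the paper}
Section~\ref{se:tools} develops the averaged block and three routines built from it. Section~\ref{se:main} constructs the envelopes and states the two theorems. Section~\ref{se:appl} transfers the envelopes to other algorithms. All proofs are in the appendix.

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Delta:=\lambda_1I-\Sigma$. The letters $c,C$ denote positive universal constants that may change between occurrences. The procedure uses fixed universal constants $C_1,\dots,C_4$, each chosen sufficiently large in that order. The conditional expectation $\IE_{t-1}$ includes the past randomization of the procedure. Statements about a block or a routine are conditional on the past at the time it starts.

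\section{Probabilistic tools: averaged Oja blocks}\label{se:tools}

\subsection{Assumption on $X_t$}
\begin{asmp}\label{as}
There is a known $\kappa\ge1$ such that, almost surely, for all $t\ge1$ and $v\in\R^d$,
\[
\IE_{t-1}[X_tX_t^\top]=\Sigma,\qquad \IE_{t-1}\ip{v}{X_t}^4\le\kappa\,(v^\top\Sigma v)^2 .
\]
\end{asmp}
Independent $N(0,\Sigma)$ vectors satisfy this with $\kappa=3$ for every $\Sigma$, so $\kappa$ reveals nothing about the spectrum or its scale. The first condition is the dependence model of \citet{BR}. The second replaces their known bound on $\|X_t\|$ or on $\IE_{t-1}\|X_t\|^4$. Neither tail assumption contains the other.

\subsection{The averaged block}
Fix a \emph{shift} $m$, a \emph{resolution} $g>0$ and a length $n$. Given $x\in\R^d$, a block reads fresh observations, relabelled $X_1,X_2,\dots$, and computes
\begin{equation}\label{eq:block}
w_0=x,\qquad w_k=w_{k-1}+\frac{1}{gn}\,(X_kX_k^\top-mI)w_{k-1},\qquad \Bcal(x):=\frac1n\sum_{k=0}^{n-1}w_k .
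\end{equation}
The block is linear in $x$ and stores $O(d)$ numbers. Its mean is described by the filter
\[
S:=\phi_n\Big(\frac{mI-\Sigma}{g}\Big),\qquad \phi_n(x):=\frac1n\sum_{k=0}^{n-1}\Big(1-\frac xn\Big)^k .
\]
Let $s_j:=\phi_n((m-\lambda_j)/g)$ be the eigenvalues of $S$. Define
\[
\Theta_p:=\Tr(\Sigma S^p),\qquad
N(g):=\kappa\Big(1+\frac{\lambda_1}{g}\Big)\sum_{j=1}^d\frac{\lambda_j}{\Delta_j+g},\qquad
V(g):=\kappa\sum_{j=1}^d\frac{\lambda_1\lambda_j}{(\Delta_j+g)^2},
\]
and the norm $\|z\|_*^2:=\|z\|^2+z^\top\Delta z/g$.

\begin{lem}[Noise of a block]\label{lem:block}
Let $0<g\le2\Tr\Sigma$, $\lambda_1\le m\le\lambda_1+g$ and $n\ge16N(g)$. Put $\nu:=2\kappa\lambda_1/(g^2n)$ and $\gamma:=\nu\Theta_1$. Then $\gamma\le4N(g)/n$, and
\begin{equation}\label{eq:cov}
\IE\,\Bcal(x)=Sx,\qquad \operatorname{Cov}\Bcal(x)\preceq\nu\,(x^\top Sx)\,\Sigma S^2 .
\end{equation}
In particular $\IE\|\Bcal(x)-Sx\|^2\le\gamma\,x^\top Sx$. For a unit vector $x$,
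\begin{equation}\label{eq:twonorms}
\IE\|\Bcal(x)-Sx\|^2\le8V(g)/n,\qquad \IE\|\Bcal(x)-Sx\|_*^2\le8N(g)/n .
\end{equation}
\end{lem}
The factor $S^2$ in \eqref{eq:cov} produces the sharp rates. The factor $x^\top Sx$, in place of $\|x\|^2$, makes a random start affordable, because most of a random vector is filtered out before it can generate much noise.

\subsection{Three routines}
The procedure maintains a state $(\wh T,m,g,\wh N)$. We call the state \emph{admissible} if
\[
\Tr\Sigma\le\wh T\le2\Tr\Sigma,\quad 0<g\le\wh T,\quad \lambda_1\le m\le\min\{\lambda_1+g,\wh T\},\quad N(g)\le\wh N\le32N(g).
\]
Set $\ell:=\lceil C_1\log(2\wh T/m)\rceil$ and $a:=1/100$. A \emph{probe} is $\xi:=\lceil\kappa\rceil^{-1/2}\sum_{i\le\lceil\kappa\rceil}\sigma_iX_i$, where the $X_i$ are fresh observations and each uniform sign $\sigma_i$ is drawn after $X_i$. Each routine takes an odd repetition count $J$. A \emph{median of means} is the median of $J$ averages over successive groups.

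\begin{itemize}
\item \textsc{Trace}. Draw a probe $\xi$, and compute $y=\Bcal(\xi)$ and $y'=\Bcal(\xi)$ on two successive blocks. Repeat, and let $\wh\Theta_1$ and $\wh\Theta_2$ be $3/2$ times the medians of means of $\ip\xi y$ and $\ip y{y'}$, with groups of size $630$.

\item \textsc{Top}$(P)$, where $P=I$, or $P=I-uu^\top$ for a unit vector $u$. One run draws a probe and computes $x_0=P\xi$ and $x_k=P\Bcal(x_{k-1})$ for $1\le k\le\ell$. Its candidate is $x_{k-1}/\|x_{k-1}\|$ for the $k$ that maximizes $\|x_k\|/\|x_{k-1}\|$. If $x_\ell=0$, its candidate is any unit vector in the range of $P$. Make $J$ runs. Score each candidate $x$ by the median of $\ip{x}{\Bcal(x)}$ over $J$ further blocks, shared by all candidates. Return the highest-scoring candidate $\wh x$ and its score $\wh s$.

\item \textsc{Apply}$(x)$, for a unit vector $x$ and a number $\wh V\ge V(g)$. Compute $J$ copies of $\Bcal(x)$ on successive blocks. For each difference $z$ of two copies, let $\wh q(z)$ be a median of means of $\ip zX^2$. All differences share the same fresh observations, in groups of size $\lceil40\wh N\rceil$. Assign to $z$ the squared length
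\[
\|z\|^2/\wh V+\big[(1+m/g)\|z\|^2-\wh q(z)/g\big]/\wh N .
\]
Return the copy $y$ whose median distance to the $J$ copies is smallest.
\end{itemize}

\begin{prop}\label{prop:routines}
Let the state be admissible and $n\ge16\wh N$. For \textsc{Top}, assume also that $n\ge C_2\ell\wh N$. Each of the following holds with probability at least $1-Ce^{-cJ}$.
\begin{enumerate}[label=(\roman*)]
\item \textsc{Trace} returns $\Theta_p\le\wh\Theta_p\le2\Theta_p$ for $p=1,2$.
\item Let $s:=\|PSP\|$. Then \textsc{Top}$(P)$ returns $\wh s\le s+a$. If $P=I$, or if $\lambda_1\ge8g$ and $s\ge1/2$, then also $\wh s\ge s-a$ and $\wh x^\top S\wh x\ge s-a$.
\item \textsc{Apply}$(x)$ returns $y$ with $\|y-Sx\|^2\le C\wh V/n$ and $\|y-Sx\|_*^2\le C\wh N/n$.
\end{enumerate}
\textsc{Top} reads $O(J\ell n)$ observations, and the other two routines read $O(Jn)$. Each stores $O(dJ+J^3)$ numbers.
\end{prop}

\section{Anytime-valid envelopes in streaming PCA}\label{se:main}

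\subsection{Construction}
Number the calls to the routines consecutively, counting the initialization as the first. The $k$th call uses the smallest odd $J\ge C_4\log(2k/\alpha)$. At time $t$, the triple $(\wh u_t,R_t,R^\circ_t)$ is the latest report. Before the first report it is $(e_1,\infty,1)$.

\paragraph{Initialization.}
Let $\wh T$ be $3/2$ times a median of means of $\|X\|^2$, with groups of size $\lceil90\kappa\rceil$. Set $m=g=\wh T$ and $\wh N=2\kappa$.

\paragraph{Search.} Repeat the following stage, with $n=\lceil C_2\ell\wh N\rceil$.
\begin{enumerate}
\item Run \textsc{Trace}, and set $\wh V:=4\kappa m\wh\Theta_2/g^2$.
\item Let $(u,\wh s)$ be the output of \textsc{Top}$(I)$. Let $\wh s\,'$ be the score from \textsc{Top}$(I-uu^\top)$.
\item Let $y$ be the output of \textsc{Apply}$(u)$. Report $(y/\|y\|,\,10g,\,1)$.
\item If $m\ge9g$ and $\wh s-\wh s\,'\ge0.1$, declare a gap and go to the refinement. Otherwise, let $h\in[0,1]$ minimize $|\phi_n(h)-\wh s|$, and replace $(m,g,\wh N)$ by
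\[
\Big(\min\{m,\ m-gh+g/4\},\quad g/2,\quad 8\kappa(1+m/g)\wh\Theta_1/g\Big).
\]
\end{enumerate}

\paragraph{Refinement.}
Freeze the state and $\wh V$. Put $u_0:=u$ and $\vartheta:=0.996$. For $i\ge1$, let $u_i$ be the normalized output of \textsc{Apply}$(u_{i-1})$ with block length
$n_i:=\lceil C_2\wh N\vartheta^{-(i-\ell)_+}\rceil$. Whenever $i\ge\ell$ and $n_i\ge C_3\wh N/10$, report
\[
\big(u_i,\quad C_3\,g\wh N/n_i,\quad \min\{1,C_3\wh V/n_i\}\big).
\]
The procedure halts if a quantity that should be positive is not. Both envelopes are nonincreasing in $t$, and the only inputs are $\kappa$ and $\alpha$.

\subsection{Validity and stopping times}
\begin{thm}[Envelopes without an eigengap]\label{thm:upper}
Grant Assumption~\ref{as}, and put $L(\eps):=\log(2/\alpha)+\log\log(3\Tr\Sigma/\eps)$. With probability at least $1-\alpha$, all of the following hold.
\begin{enumerate}[label=(\roman*)]
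\item For every $t\ge1$, $Z(\wh u_t)\le R_t$ and $Z^\circ(\wh u_t)\le R_t^\circ$.
\item For every $\eps\in(0,\lambda_1]$, we have $R_t\le\eps$ whenever
\[
t\ge C\kappa L(\eps)\big[\Ncal(\eps)+\Ncal(\eps\vee\delta)\log^2(2r)\big].
\]
\item If $\delta>0$, then for every $\omega\in(0,1)$, we have $R_t^\circ\le\omega$ whenever
\[
t\ge C\kappa L(\delta\omega)\big[\Vcal/\omega+\Ncal(\delta)\log^2(2r)\big].
\]
\item At time $t$ the procedure stores $O(dJ_t+J_t^3)$ numbers, where $J_t:=\log(2/\alpha)+\log\log(3t)$.
\end{enumerate}
\end{thm}
The sample sizes do not involve the ambient dimension. The factor $\log^2(2r)$ is paid only for the search, and its term in (ii) is absorbed by $\Ncal(\eps)$ once $\eps\le\delta/\log^2(2r)$.

\subsection{Optimality at every spectrum}
Any envelope satisfying \eqref{eq:valid} gives a stopping rule that errs with probability at most $\alpha$. The next result covers all such rules. They may be randomized, may store all the data, and may be designed with the given spectrum in mind.

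\begin{thm}[Lower bounds]\label{thm:lower}
Fix $\kappa\ge3$, $\alpha\le1/20$ and $\lambda_1\ge\dots\ge\lambda_d>0$. Let $\tau$ be a stopping time, and let $\wh u$ be the unit vector returned at time $\tau$.
\begin{enumerate}[label=(\roman*)]
\item Let $0<\eps\le c\lambda_1$. Suppose that $\IP(\tau<\infty,\ Z(\wh u)>\eps)\le\alpha$ for every i.i.d.\ stream satisfying Assumption~\ref{as}. Then there is such a stream, with eigenvalues exactly $\lambda_1,\dots,\lambda_d$, for which
\[
\IP\Big(\tau\ge\frac{c\kappa}{\eps}\sum_{j\ge2}\frac{\lambda_1\lambda_j}{\Delta_j+\eps}\Big)\ge\frac1{20}.
\]
\item Let $\delta>0$ and $0<\omega\le1/30$. Suppose that $\IP(\tau<\infty,\ Z^\circ(\wh u)>\omega)\le\alpha$ for every i.i.d.\ stream with these eigenvalues that satisfies Assumption~\ref{as}. Then for one of these streams,
\[
\IP\Big(\tau\ge\frac{c\kappa}{\omega}\sum_{j\ge2}\frac{\lambda_1\lambda_j}{\Delta_j^2}\Big)\ge\frac1{20}.
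\]
\end{enumerate}
When $\kappa=3$, the hypotheses and conclusions may be restricted to Gaussian streams.
\end{thm}
Up to constants, these sums differ from \eqref{eq:NV} only by the term $j=1$. If $\lambda_2\ge\lambda_1/2$, that term is at most twice the term $j=2$ above. Otherwise $\delta>\lambda_1/2$, and it is at most $4/(r-1)$ times the whole sum above. So the sums have the orders of $\Ncal(\eps)$ and $\Vcal/\omega$ whenever $r$ is bounded away from one. The linear dependence on $\kappa$ is also optimal.

\section{Applications to other algorithms}\label{se:appl}
Our procedure can run beside any other algorithm on the same stream. It then bounds the error of that algorithm from both sides.

\begin{cor}\label{cor:audit}
Grant Assumption~\ref{as}.
\begin{enumerate}[label=(\roman*)]
\item Let $v_t$ be any unit vectors, and put $D_t:=(1-\ip{v_t}{\wh u_t}^2)^{1/2}$. On the event of Theorem~\ref{thm:upper}, for all $t$,
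\[
\big(D_t-\sqrt{R_t^\circ}\big)_+^2\le Z^\circ(v_t)\le\big(D_t+\sqrt{R_t^\circ}\big)^2 .
\]
\item Fix $\eps\le\lambda_1$ and stop at the first report with $R_t\le\eps$. Let $\wh u$ be its vector and $m$ the shift used for it. Let $v$ be any unit vector chosen by then, signed so that $\ip{v}{\wh u}\ge0$. Let $\wh D$ be a median of means of $\ip{\wh u}X^2-\ip vX^2$ over $J$ fresh groups of size $k$. With probability at least $1-\alpha-e^{-cJ}$,
\[
\wh D-b\le Z(v)\le\wh D+b+\eps,\qquad b:=7m\|\wh u-v\|\sqrt{\kappa/k}.
\]
If $k\ge\kappa\Ncal(\eps)$, then on the same event $b\le C\sqrt{\eps(\eps+Z(v))}$.
\end{enumerate}
\end{cor}
Part (i) applies to Oja's algorithm with any initialization and any step sizes, including ones that are not predictable. The ratio of its upper envelope to the realized error tends to one along any sequence of times at which $Z^\circ(v_t)/R_t^\circ\to\infty$.

\section{Conclusion}
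The eigengap and the warm start used by earlier envelopes for Oja's algorithm can both be dispensed with. Up to logarithms, the cost of certifying explained variance is the spectral sum $\Ncal(\eps)$, and one pass in nearly linear memory does as well as any procedure that stores the data.

Several points remain open. We do not know whether $\log^2(2r)$ can be removed in nearly linear memory, or whether $\log(1/\alpha)$ must multiply the whole sum. We do not claim that the burn-in $\Ncal(\delta)$ for the sine-squared error is optimal. Our constants are universal but large, and we have not tuned them or tested the procedure numerically. The corresponding benchmark for a principal subspace of higher rank is a natural next question.

\section*{AI usage statement}
This paper was written by an AI system. Its proofs have not been independently refereed.

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

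\section{Proofs of results in \S\ref{se:tools}}

\subsection{Helper results}
\paragraph{The function $N$.}
Since $\Delta_j\le\lambda_1$, the function $gN(g)=\kappa\sum_j\lambda_j(g+\lambda_1)/(g+\Delta_j)$ is nonincreasing, while $g^2N(g)$ is nondecreasing. Hence, for $g>0$,
\begin{equation}\label{eq:N}
2N(g)\le N(g/2)\le4N(g),\qquad N(g)\ge\kappa\max\{\Tr\Sigma/g,\ \lambda_1^2/g^2\}.
\end{equation}
For $g\le2\Tr\Sigma$ this gives $N(g)\ge\kappa/2$ and $6N(g)\ge(1+\lambda_1/g)^2$. Under the conditions of Lemma~\ref{lem:block}, it follows that $n\ge8$ and $n\ge m/g$.

\paragraph{The filter.}
On $(0,n]$ we have $\phi_n(x)=(1-(1-x/n)^n)/x$. Therefore
\[
\frac1{1+x}\le\frac{1-e^{-x}}x\le\phi_n(x)\le\min\{1,1/x\}\le\frac2{1+x}.
\]
Also, $-\phi_n'(x)=n^{-2}\sum_{k=1}^{n-1}k(1-x/n)^{k-1}$. For $n\ge8$ this gives
\begin{equation}\label{eq:slope}
0\le-\phi_n'\le\tfrac12\ \text{ on }[0,n],\qquad -\phi_n'\ge\tfrac7{16}\big(\tfrac34\big)^8\ge\tfrac1{25}\ \text{ on }[0,2].
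\end{equation}
Since $\Delta_j\le m-\lambda_j\le\Delta_j+g$, the $s_j$ are nonincreasing in $j$ and satisfy
\begin{equation}\label{eq:filter}
0.63\le s_1\le1,\qquad \frac{g}{2(\Delta_j+g)}\le s_j\le\frac{2g}{\Delta_j+g},\qquad \Delta_js_j\le g .
\end{equation}
In particular $(I+\Delta/g)S\preceq2I$, so $\|Sz\|_*\le\sqrt2\|z\|$ for all $z$.

\paragraph{Medians of means.}
Suppose that successive variables have conditional mean $\mu$ and conditional variance at most $\sigma^2$. By Chebyshev's inequality, an average of at least $10\sigma^2/b^2$ of them is within $b$ of $\mu$ with conditional probability at least $0.9$. By the Azuma--Hoeffding inequality, the median of $J$ such averages is within $b$ of $\mu$ with probability at least $1-e^{-cJ}$.

\paragraph{Probes.}
A probe has $\IE\xi\xi^\top=\Sigma$. The increments $\sigma_i\ip v{X_i}$ are conditionally symmetric, with conditional variance $v^\top\Sigma v$. Expanding the fourth power of their partial sums gives $\IE\ip v\xi^4\le(3+\kappa/\lceil\kappa\rceil)(v^\top\Sigma v)^2$. For $Q\succeq0$, diagonalization and Minkowski's inequality then give
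\begin{equation}\label{eq:probe}
\IE(\xi^\top Q\xi)^2\le4\,(\Tr Q\Sigma)^2 .
\end{equation}
The same argument gives $\IE_{t-1}\|X_t\|^4\le\kappa(\Tr\Sigma)^2$.

\subsection{Proof of Lemma~\ref{lem:block}}
The bound $\gamma\le4N(g)/n\le1/4$ follows from \eqref{eq:filter}. Put $\eta:=1/(gn)$ and $D:=I-\eta(mI-\Sigma)$. Then $0\preceq D\preceq I$ and $S=n^{-1}\sum_{k<n}D^k$. The recursion \eqref{eq:block} reads
\[
w_k=Dw_{k-1}+\eta\zeta_k,\qquad \zeta_k:=(X_kX_k^\top-\Sigma)w_{k-1}.
\]
The $\zeta_k$ are martingale differences. By Cauchy--Schwarz and Assumption~\ref{as}, for every $v$,
\[
\IE_{k-1}\ip v{\zeta_k}^2\le\IE_{k-1}\big[\ip v{X_k}^2\ip{w_{k-1}}{X_k}^2\big]\le\kappa\lambda_1\|w_{k-1}\|^2\,v^\top\Sigma v .
\]
All second moments are therefore finite, and orthogonality of martingale differences gives
\[
\IE\|w_k\|^2\le x^\top D^{2k}x+\eta^2\kappa\lambda_1\sum_{i=1}^k\Tr(\Sigma D^{2(k-i)})\,\IE\|w_{i-1}\|^2 .
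\]
Let $W:=n^{-1}\sum_{k<n}\IE\|w_k\|^2$. Average over $k<n$ and use $\sum_{k<n}D^{2k}\preceq nS$. This yields $W\le x^\top Sx+\gamma W/2$, so $W\le2x^\top Sx$.

Next,
\[
\Bcal(x)=Sx+\eta\sum_{i=1}^{n-1}S_i\zeta_i,\qquad S_i:=\frac1n\sum_{k=0}^{n-1-i}D^k .
\]
The matrices $S_i$, $S$ and $\Sigma$ commute, and $0\preceq S_i\preceq S$. Hence $S_i\Sigma S_i\preceq\Sigma S^2$, and
$\operatorname{Cov}\Bcal(x)\preceq\eta^2\kappa\lambda_1nW\,\Sigma S^2$. This proves \eqref{eq:cov}.

Taking the trace and using $\Theta_2\le\Theta_1$ gives the bound $\gamma\,x^\top Sx$. For a unit vector $x$, the two expectations in \eqref{eq:twonorms} are at most $\nu\Theta_2$ and $2\nu\Theta_1$. By \eqref{eq:filter}, these are at most $8V(g)/n$ and $8N(g)/n$. \qed

\subsection{Proof of Proposition~\ref{prop:routines}}
The counts of observations and of stored numbers follow from the definitions, since $\lceil\kappa\rceil\le n$.

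\paragraph{Proof of (i).}
The variables $\ip\xi y$ and $\ip y{y'}$ have means $\Theta_1$ and $\Theta_2$. By \eqref{eq:cov}, \eqref{eq:probe} and $\Tr(\Sigma^2S^2)\le\Theta_1^2$,
\[
\IE\ip\xi y^2\le\IE(\xi^\top S\xi)^2+\nu\,\IE\big[(\xi^\top S\xi)(\xi^\top\Sigma S^2\xi)\big]\le4(1+\gamma)\Theta_1^2 .
\]
Put $Q:=S^2+\nu\Theta_2S$. Given the past at the start of its own block, each of $\|y\|^2$ and $\|y'\|^2$ has mean at most $\xi^\top Q\xi$. Hence
\[
\IE\ip y{y'}^2\le\IE(\xi^\top Q\xi)^2\le4(1+\gamma)^2\Theta_2^2 .
\]
Each second moment is at most $7\Theta_p^2$. So each median of means is within $\Theta_p/3$ of $\Theta_p$ with probability at least $1-e^{-cJ}$, which proves (i).

\paragraph{Proof of (ii).}
For a unit vector $x$, the variable $\ip x{\Bcal(x)}$ has mean $x^\top Sx$ and variance at most $\gamma$. Here $\ell\gamma\le4/C_2$. For large $C_2$, all $J$ scores are therefore accurate to within $a/4$, with probability at least $1-Je^{-cJ}$. This gives $\wh s\le s+a$.

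For the other assertions it suffices to show that each run, given the past, produces a candidate with $x^\top Sx\ge s-a/2$ with probability at least $1/25$. Indeed, some run then does so with probability at least $1-e^{-cJ}$, and the winning candidate loses at most a further $a/2$.

If $P=I$ and $\lambda_1\le ag$, then \eqref{eq:slope} gives $s_1-s_d\le a/2$, so every unit vector qualifies. In the remaining cases $s\ge1/2$ and $\lambda_1\ge ag$. Thus $\lambda_1\ge m/101$ and $r\le101\wh T/m$.

Let $v$ be a leading unit eigenvector of $PSP$. We claim that $v^\top\Sigma v\ge\lambda_1/6$. If $P=I$, take $v=u^\star$. Otherwise $\lambda_1\ge8g$. Since $v^\top Sv\ge1/2$, and $s_j<1/4$ when $\Delta_j>4g$, at least a third of the squared norm of $v$ lies on eigenvectors with $\Delta_j\le4g$. These have $\lambda_j\ge\lambda_1/2$, which proves the claim. The Paley--Zygmund inequality and \eqref{eq:probe} now give
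\begin{equation}\label{eq:PZ}
\IP\big(\ip v\xi^2\ge\lambda_1/12\big)\ge1/16 .
\end{equation}

Write $x_k=PSPx_{k-1}+P\zeta_k$, where now $\zeta_k:=\Bcal(x_{k-1})-Sx_{k-1}$. Put $A_k:=\IE\,x_k^\top Sx_k$. Lemma~\ref{lem:block} gives $A_k\le(s^2+\gamma)A_{k-1}$. Also $A_0\le2\Theta_1+2\lambda_1\le6\Theta_1$, because $\lambda_1s_1\le\Theta_1$. Since $s\ge1/2$ and $\ell\gamma\le1/4$, we obtain $A_k\le6e\,s^{2k}\Theta_1$ for $k\le\ell$.

As $Pv=v$, we have $s^{-\ell}\ip v{x_\ell}=\ip v\xi+\sum_{k\le\ell}s^{-k}\ip v{\zeta_k}$. By \eqref{eq:cov}, the sum has second moment at most
\[
\sum_{k=1}^\ell s^{-2k}\nu\lambda_1A_{k-1}\le66\,\ell\gamma\lambda_1 .
\]
For large $C_2$, Markov's inequality shows that, with probability at least $0.98$, all of the following hold:
\[
\Big|\sum_{k\le\ell}s^{-k}\ip v{\zeta_k}\Big|\le\sqrt{\frac{\lambda_1}{48}},\qquad
\|x_0\|^2\le100\Tr\Sigma,\qquad
\|\zeta_k\|\le\frac a8\|x_{k-1}\|\ \text{ for all }k\le\ell .
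\]
For the last condition, the inequality is applied conditionally at each step. Together with \eqref{eq:PZ}, this gives an event of probability at least $1/25$ on which $\|x_\ell\|/\|x_0\|\ge s^\ell/(70\sqrt r)$.

On that event, the largest one-step ratio is at least $s(70\sqrt r)^{-1/\ell}\ge s-a/8$, provided $C_1$ is large. The candidate $x$ therefore has $\|PSPx\|\ge s-a/4$. Finally, $x^\top Sx\ge\|PSPx\|^2/s\ge s-a/2$.

\paragraph{Proof of (iii).}
Consider the norm $\|z\|_\dagger^2:=\|z\|^2/\wh V+\|z\|_*^2/\wh N$, and put $b:=\sqrt{160/n}$. By \eqref{eq:twonorms}, each copy lies within $\dagger$-distance $b$ of $Sx$ with conditional probability at least $0.9$. With probability at least $1-e^{-cJ}$, more than half of the copies do so. Call those copies good.

The number $(1+m/g)\|z\|^2-z^\top\Sigma z/g$ lies between $\|z\|_*^2$ and $2\|z\|_*^2$. By \eqref{eq:N}, the conditional variance of $\ip zX^2$ is at most $\wh Ng^2\|z\|^4$. So with probability at least $1-J^2e^{-cJ}$, every $\wh q(z)$ is within $g\|z\|^2/2$ of $z^\top\Sigma z$. All assigned distances are then within a factor two of the $\dagger$-distances.

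A good copy has median assigned distance at most $4b$. Hence the returned copy is within $\dagger$-distance $8b$ of more than half of the copies, one of which is good. Thus $\|y-Sx\|_\dagger\le9b$. \qed

\section{Proofs of results in \S\ref{se:main}}

\subsection{Proof of Theorem~\ref{thm:upper}}
Say that the initialization succeeds if $\Tr\Sigma\le\wh T\le2\Tr\Sigma$. This has probability at least $1-e^{-cJ}$. Say that a later call succeeds if its conclusion in Proposition~\ref{prop:routines} holds. Step~1 shows that the hypotheses of each call hold whenever all earlier calls have succeeded. For large $C_4$, the $k$th call is therefore the first to fail with probability at most $\alpha/(k(k+1))$. We work on the event that no call fails, which has probability at least $1-\alpha$.

\paragraph{Step 1: the state remains admissible.}
Initially $\kappa/2\le N(g)\le2\kappa$, so the first state is admissible. Consider a stage with an admissible state. By \eqref{eq:filter} and Proposition~\ref{prop:routines}(i),
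\begin{equation}\label{eq:est}
V(g)\le\wh V\le32(m/\lambda_1)V(g),\qquad
4N(g)\le8\kappa(1+m/g)\wh\Theta_1/g\le64N(g).
\end{equation}
The first inequality justifies the calls to \textsc{Apply}. By \eqref{eq:N}, the second places the new $\wh N$ between $N(g/2)$ and $32N(g/2)$.

Moreover $|\wh s-s_1|\le a$, and $\phi_n(h)$ is the projection of $\wh s$ onto an interval containing $s_1$. By \eqref{eq:slope}, $|h-(m-\lambda_1)/g|\le25a=1/4$. The new shift thus lies in $[\lambda_1,\lambda_1+g/2]$, and it does not exceed the old one. So the new state is admissible.

\paragraph{Step 2: reports during the search are valid.}
For large $C_2$, every call to \textsc{Apply}, in either phase, has error at most $10^{-3}$ in the norm $\|\cdot\|_*$. In a search stage, $\|Su\|\ge u^\top Su\ge0.62$ and $\|Su\|_*\le\sqrt2$. Therefore
\[
Z(y/\|y\|)\le g\,\|y\|_*^2/\|y\|^2\le g\,(1.42/0.61)^2\le10g .
\]

\paragraph{Step 3: the gap test.}
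Let $P=I-uu^\top$. Cauchy interlacing and Ky Fan's maximum principle give
\[
s_2\le\|PSP\|\le s_1+s_2-u^\top Su\le s_2+a .
\]
Suppose that $\delta\ge9g$. Then $m\ge9g$ and $s_2\le1/9$, so $\wh s\,'\le1/9+2a$, while $\wh s\ge0.62$. A gap is therefore declared. Since the first stage has $g\ge\delta$, every stage that is reached has $g\ge\delta/18$.

Conversely, suppose that a gap is declared. Then $\lambda_1\ge m-g\ge8g$. If we had $s_1-s_2<0.08$, then $\|PSP\|\ge1/2$, and Proposition~\ref{prop:routines}(ii) would give $\wh s-\wh s\,'\le s_1-s_2+2a<0.1$. Hence $s_1-s_2\ge0.08$. Combining this with \eqref{eq:slope} and $u^\top Su\ge s_1-a$, we find that at a declaration
\begin{equation}\label{eq:declare}
0.16\,g\le\delta\le18g,\qquad \lambda_1\ge8g,\qquad Z^\circ(u)\le1/8 .
\end{equation}

\paragraph{Step 4: reports during the refinement are valid.}
The filter depends on the block length. However, \eqref{eq:slope} and \eqref{eq:declare} give $s_1-s_2\ge0.16/25=0.0064$ for each length $n_i$.

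Write $u_i=b_i(u^\star+z_i)$ with $z_i\perp u^\star$. We have $\|z_0\|\le1$. Suppose that $\|z_{i-1}\|\le1$, so that $|b_{i-1}|\ge1/\sqrt2$. Let $Su_{i-1}+\zeta_i$ be the output of the $i$th call, and let $\zeta_i^\perp$ be the component of $\zeta_i$ orthogonal to $u^\star$. Then
\[
z_i=\frac{Sz_{i-1}+\zeta_i^\perp/b_{i-1}}{s_1+\ip{\zeta_i}{u^\star}/b_{i-1}} .
\]
The denominator is at least $s_1-0.002\ge0.6$, and $s_2/(s_1-0.002)\le\vartheta$. Since $S$ commutes with $\Delta$,
\begin{equation}\label{eq:contract}
\|z_i\|\le\vartheta\|z_{i-1}\|+3\|\zeta_i\|,\qquad
\|z_i\|_*\le\vartheta\|z_{i-1}\|_*+3\|\zeta_i\|_* .
\end{equation}
As $\|\zeta_i\|\le10^{-3}$, this gives $\|z_i\|\le1$ and closes the induction. Also $\|z_1\|_*\le3$, because $\|Sz_0\|_*\le\sqrt2$.

We have $\|\zeta_j\|^2\le C\wh V/n_j$ and $\|\zeta_j\|_*^2\le C\wh N/n_j$. Moreover $n_i/n_j\le2\vartheta^{-(i-j)}$ for $j\le i$. Unrolling \eqref{eq:contract} yields
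\[
\|z_i\|^2\le C\vartheta^{2i}+C\wh V/n_i,\qquad \|z_i\|_*^2\le C\vartheta^{2i}+C\wh N/n_i .
\]
It remains to absorb the first terms. Since $m\le2\lambda_1$, we have $\ell\ge C_1\log r$, so $\vartheta^{2\ell}\le1/r$ for large $C_1$. For $i\ge\ell$ it follows that $\vartheta^{2i}\le2C_2\wh N/(rn_i)$. Finally,
\[
N(g)\le2\kappa\lambda_1\Tr\Sigma/g^2\le2rV(g),
\]
so $\wh N/r\le64\wh V$. Thus, for $i\ge\ell$ and large $C_3$,
\[
Z^\circ(u_i)\le\|z_i\|^2\le C_3\wh V/n_i,\qquad Z(u_i)\le g\|z_i\|_*^2\le C_3\,g\wh N/n_i .
\]
Together with Step~2, this proves (i).

\paragraph{Step 5: sample sizes and memory.}
Fix $\eps\le\lambda_1$ and put $\bar\eps:=\eps\vee\delta$. Every stage up to the first report with $R_t\le\eps$ has $g\ge\eps/20$. By Step~3 it therefore has $g\ge\bar\eps/20$. Throughout, $\ell\le C\log(2r)$. A stage reads $O(J\ell^2N(g))$ observations. By \eqref{eq:N}, the values $N(g)$ over these stages sum to at most
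\[
2N(\bar\eps/20)\le CN(\bar\eps)\le C\kappa\Ncal(\bar\eps).
\]

If the refinement starts before the envelope reaches $\eps$, then $\eps<10g$. The envelope reaches $\eps$ at the first $i\ge\ell$ with $n_i\ge C_3g\wh N/\eps$. The block lengths up to that round sum to at most $C(\ell\wh N+g\wh N/\eps)$. By \eqref{eq:declare}, $g\wh N/\eps\le C\kappa\Ncal(\eps)$. The total number of calls is $O(\log(2\Tr\Sigma/\eps))$, so every call has $J\le CL(\eps)$. This proves (ii).

If $\delta>0$, Step~3 shows that the search ends, and its values $N(g)$ sum to at most $C\kappa\Ncal(\delta)$. By \eqref{eq:est} and \eqref{eq:declare}, $\wh V\le36V(g)\le C\kappa\Vcal$. The block lengths needed to reach $R_t^\circ\le\omega$ sum to at most $C(\ell\wh N+\wh V/\omega)$. Since $V(g)\le N(g)$, the number of calls is $O(\log(2\Tr\Sigma/(\delta\omega)))$. This proves (iii).

By \eqref{eq:N}, the $k$th search stage reads at least $c2^k$ observations, and a stage that declares a gap reads at least $r$. After $\ell\le C\log(2r)$ rounds of refinement, the lengths $n_i$ grow geometrically. So $O(\log(2t))$ calls have begun by time $t$, which proves (iv). \qed

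\subsection{Proof of Theorem~\ref{thm:lower}}
Put $\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Let $H$ denote $\eps^{-1}\sum_{j\ge2}\lambda_1\lambda_j/(\Delta_j+\eps)$ in part (i), and $\omega^{-1}\sum_{j\ge2}\lambda_1\lambda_j/\Delta_j^2$ in part (ii). Write $\IP_\Sigma$ for i.i.d.\ $N(0,\Sigma)$ data. We will prove the following claim.
\begin{quote}
If a rule meets its error requirement on Gaussian streams, and $\IP_{O\Lambda O^\top}(\tau\le n)\ge0.9$ for every orthogonal $O$, then $n\ge cH$.
\end{quote}

\paragraph{Step 1: the claim implies the theorem.}
From Gaussian data, simulate a stream as follows. With probability $3/\kappa$, emit $\sqrt{\kappa/3}$ times the next Gaussian observation, and otherwise emit zero. This stream has the same covariance and satisfies Assumption~\ref{as}.

Suppose that, for every $O$, the given rule stops on this stream by time $n$ with probability at least $0.95$. By Markov's inequality, it then stops after at most $60n/\kappa$ Gaussian observations with probability at least $0.9$. The claim gives $n\ge c\kappa H$. So for the largest integer $n<c\kappa H$, some $O$ has $\IP(\tau>n)>1/20$.

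\paragraph{Step 2: symmetrization.}
To prove the claim, apply the rule to the data multiplied by an independent Haar orthogonal matrix, and rotate its output back. The new rule meets the same error requirement and has $\IP_\Lambda(\tau\le n)\ge0.9$. Moreover, the law of $(\tau,\wh u)$ under $\IP_{O\Lambda O^\top}$ is the law of $(\tau,O\wh u)$ under $\IP_\Lambda$.

For part (i), let $\mathsf I:=\{i:\Delta_i\le30\eps\}$ and $p:=|\mathsf I|\ge1$. Let $\mathsf F$ be the set of remaining indices. We take $\eps\le\lambda_1/20000$.

\paragraph{Step 3: eigenvalues near $\lambda_1$.}
Suppose that $p\ge2$, and put $\theta:=720\eps/\lambda_1$. We show that
\begin{equation}\label{eq:near}
n>p/(200\theta^2)\ge p .
\end{equation}
Assume instead that $n\theta^2\le p/200$. Let $v$ have independent uniform entries $\pm p^{-1/2}$ on $\mathsf I$ and zero entries elsewhere. Given $v$, draw $n$ Gaussian observations with covariance
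$\Sigma_v:=\Lambda^{1/2}(I+\theta vv^\top)\Lambda^{1/2}$. Let $\mathbb Q$ be the joint law. A Rademacher sum is sub-Gaussian, so
\begin{equation}\label{eq:rad}
\IE_v\exp(\beta p\ip xv^2)\le(1-2\beta)^{-1/2}\qquad\text{for }\|x\|\le1,\ 0\le\beta<1/2 .
\end{equation}

Set $x:=\Lambda^{1/2}\wh u/\sqrt{\lambda_1}$ on $\{\tau\le n\}$, and $x:=0$ otherwise. The relative entropy of $\mathbb Q$ with respect to the product of the law of $v$ and $\IP_\Lambda$ is $n(\theta-\log(1+\theta))/2\le n\theta^2/4$. The variational formula for relative entropy and \eqref{eq:rad} with $\beta=1/4$ give
\[
\IE_{\mathbb Q}\ip xv^2\le(n\theta^2+2\log2)/p<0.7 .
\]
Hence $\mathbb Q(\ip xv^2>7/8)\le0.8$. On $\{\tau\le n,\ \ip xv^2\le7/8\}$, the missed variance of $\wh u$ for $\Sigma_v$ is at least
\[
(1+\theta)(\lambda_1-30\eps)-\lambda_1-\tfrac78\theta\lambda_1\ge90\eps-45\eps>\eps .
\]
This event has probability at most $\alpha$. So $\mathbb Q(\tau\le n)\le0.85$.

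Now let $\chi^2$ be the chi-squared divergence of the law of the $n$ observations under $\mathbb Q$ from their law under $\IP_\Lambda$. With $v'$ an independent copy of $v$, Gaussian integration and \eqref{eq:rad} give
\[
1+\chi^2=\IE\big(1-\theta^2\ip v{v'}^2\big)^{-n/2}\le\IE\exp(n\theta^2\ip v{v'}^2)\le0.99^{-1/2}.
\]
The total variation distance is at most $\sqrt{\chi^2}/2<0.04$. Thus $\IP_\Lambda(\tau\le n)<0.89$, a contradiction. This proves \eqref{eq:near}.

\paragraph{Step 4: eigenvalues far from $\lambda_1$.}
For $j\in\mathsf F$ put $\rho_j:=\lambda_j/\Delta_j$, and let $\rho:=\sum_{j\in\mathsf F}\rho_j$. Suppose that $\mathsf F\ne\emptyset$ and $p\max_j\rho_j\le\rho$. We show that
\begin{equation}\label{eq:far}
n\ge\lambda_1\rho/(864\eps).
\end{equation}
All expectations in this step are under $\IP_\Lambda$. Put $q:=\wh u^\top\Delta\wh u$ and $E:=\mathbf 1\{\tau\le n\}$. Since $\log3>1$, there is a $C^1$ function $\psi:[0,\infty)\to[0,1]$ that equals one on $[0,\eps]$, vanishes on $[3\eps,\infty)$, and satisfies $x|\psi'(x)|\le1$.

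Write the observations as $X_{tj}=\sqrt{\lambda_j}\,Y_{tj}$, where $Y$ is an $n\times d$ standard Gaussian matrix. Let $G:=Y_{\mathsf I}^\top Y_{\mathsf F}$, where the subscripts select columns. By Step~2, for every $C^1$ function $f$,
\[
\IE_{O\Lambda O^\top}[Ef(\wh u)]=\IE_\Lambda[Ef(O\wh u)].
\]
Fix $i\in\mathsf I$ and $j\in\mathsf F$. Take $O=\exp\big(\beta(e_je_i^\top-e_ie_j^\top)\big)$ and $f(u)=u_iu_j\psi(u^\top\Delta u)$, and differentiate at $\beta=0$. The score of the $n$ observations is $(\lambda_i-\lambda_j)G_{ij}/\sqrt{\lambda_i\lambda_j}$. We obtain
\begin{equation}\label{eq:ibp}
\IE\Big[E\psi(q)\,\wh u_i\wh u_j\frac{\lambda_i-\lambda_j}{\sqrt{\lambda_i\lambda_j}}G_{ij}\Big]
=\IE\Big[E\psi(q)(\wh u_i^2-\wh u_j^2)+2E\psi'(q)(\Delta_j-\Delta_i)\wh u_i^2\wh u_j^2\Big].
\end{equation}
Multiply \eqref{eq:ibp} by $\rho_j$ and sum over $i\in\mathsf I$ and $j\in\mathsf F$.

Consider the right side. When $q\le3\eps$, we have $\sum_{j\in\mathsf F}\wh u_j^2\le0.1$. Also $\IE[E\psi(q)]\ge0.9-\alpha\ge0.85$. So the first term contributes at least $0.85(0.9\rho-0.1p\max_j\rho_j)\ge0.68\rho$. The second term vanishes unless $q>\eps$, and it contributes at most $2\rho\,\IE[Eq|\psi'(q)|]\le2\alpha\rho$ in absolute value. The right side is thus at least $\rho/2$.

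For the left side, put $M:=G\operatorname{diag}(\sqrt{\rho_j})$, $x_i:=\wh u_i/\sqrt{\lambda_i}$ and $y_j:=\sqrt{\Delta_j}\,\wh u_j$. The sum inside the expectation is $E\psi(q)$ times
\[
\sum_{i,j}x_iM_{ij}y_j-\sum_{i,j}\Big(\frac{\Delta_i}{30\eps}x_i\Big)M_{ij}\Big(\frac{30\eps}{\Delta_j}y_j\Big).
\]
Here $\|x\|^2\le2/\lambda_1$, and $\|y\|^2\le3\eps$ when $\psi(q)\ne0$. So the left side is at most $2\sqrt{6\eps/\lambda_1}\;\IE\|M\|$.

For fixed matrices $A,B$ and a standard Gaussian matrix $\Gamma$, one has $\IE\|A\Gamma B\|\le\|A\|\|B\|_F+\|A\|_F\|B\|$ \citep[Proposition~10.1]{HMT}. Apply this conditionally on $Y_{\mathsf I}$, and then to $Y_{\mathsf I}$ itself. This gives
\[
\IE\|M\|\le(\sqrt n+\sqrt p)\sqrt\rho+\sqrt{np\max_j\rho_j}\le3\sqrt{n\rho}
\]
whenever $n\ge p$. By \eqref{eq:near}, the only other case is $p=1$ and $n=0$, where $M=0$. Therefore $\rho/2\le6\sqrt{6\eps n\rho/\lambda_1}$, which is \eqref{eq:far}.

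\paragraph{Step 5: proof of the claim.}
In part (i),
\[
H\le(p-1)\lambda_1^2/\eps^2+\lambda_1\rho/\eps .
\]
The first term is at most $Cn$ by \eqref{eq:near}. The second is zero if $\mathsf F=\emptyset$, and it is at most $Cn$ by \eqref{eq:far} if $p\max_j\rho_j\le\rho$. In the remaining case $p\ge2$ and $\rho<p\lambda_1/(30\eps)$, so \eqref{eq:near} bounds the second term as well.

For part (ii), repeat Step~4 with $\mathsf I=\{1\}$, $\mathsf F=\{2,\dots,d\}$ and $\rho_j=\lambda_j/\Delta_j^2$. Take $q=\sum_{j\ge2}\wh u_j^2$ as the argument of $\psi$, and put $\omega$ in place of $\eps$ in the definition of $\psi$. Then \eqref{eq:ibp} holds with the factor $\Delta_j-\Delta_i$ on its right side replaced by one. Since $3\omega\le0.1$, the weighted right side is again at least $\rho/2$. The weighted left side is
\[
\lambda_1^{-1/2}\,\IE\Big[E\psi(q)\,\wh u_1\sum_{j\ge2}\wh u_j\sqrt{\rho_j}\,G_{1j}\Big]\le\sqrt{3\omega n\rho/\lambda_1},
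\]
by Cauchy--Schwarz and $\IE G_{1j}^2=n$. Hence $n\ge\lambda_1\rho/(12\omega)=H/12$. \qed

\section{Proofs of results in \S\ref{se:appl}}
\begin{proof}[Proof of Corollary~\ref{cor:audit}]
For unit vectors, $(1-\ip uv^2)^{1/2}=\|uu^\top-vv^\top\|$. Part (i) is the triangle inequality for this norm.

For (ii), work on the event that no call fails before stopping. The variable
\[
\ip{\wh u}X^2-\ip vX^2=\ip{\wh u-v}X\ip{\wh u+v}X
\]
has conditional mean $Z(v)-Z(\wh u)$ and conditional variance at most $4\kappa\lambda_1^2\|\wh u-v\|^2$. Since $m\ge\lambda_1$, the median of means is within $b$ of this mean with probability at least $1-e^{-cJ}$. The interval follows from $0\le Z(\wh u)\le\eps$.

At stopping $m\le2\lambda_1$, because either $10g\le\eps\le\lambda_1$ or \eqref{eq:declare} holds. The inequality $\delta Z^\circ\le Z$ gives $\delta\|\wh u-v\|^2\le4(\eps+Z(v))$. Also $\|\wh u-v\|^2\le2$. Hence $(\delta+\eps)\|\wh u-v\|^2\le6(\eps+Z(v))$. The bound on $b$ now follows from $\Ncal(\eps)\ge\lambda_1^2/(\eps(\delta+\eps))$.
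\end{proof}

\end{document}
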